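# COMBINING FIXED CANDIDATES IN GAUSSIAN REGRESSION: THE OPTIMAL RATE WITHOUT EVER LOSING TO SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Combining regression estimates protects against uncertainty in choosing among them, but it can lose to selection when the choice is easy. Yang (2003) asked for one procedure with the advantages of both. We prove that such a procedure exists for any $K$ fixed candidates, in fixed design regression with Gaussian errors of known variance $\sigma^2$. At every regression function, its squared error risk is strictly smaller than that of least squares selection. Its risk also exceeds that of the best candidate by at most $C\sigma^2(\log K)/n$, for an absolute constant $C$. The candidates need not be bounded or separated, and none needs to be correct. The weights may be negative, and the last step of the construction is not explicit.

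Three results for two candidates show that little more can be asked. First, we find the exact low-noise trade-off between worst-case regret and risk at a correct candidate. The gain of $4/\pi$ offered by posterior weighting vanishes for every estimator whose regret has the optimal order. Second, non-negative weights cannot dominate selection. Third, an optimal oracle inequality in probability forces a risk at a correct candidate that is exponentially larger than that of selection.

*Key words and phrases:* Aggregation, combining procedures, dominance, model selection, oracle inequality.

## 1. Introduction

Given several estimates of a regression function, one may keep the best fitting one or take a weighted average. Yang (2003) compared the two strategies. He gave a risk bound for the mixing algorithm ARM of Yang (2001). He also showed that, for two simple Gaussian hypotheses, the best test has at least 1.27 times the risk of posterior weighting. In his simulations, however, selection won at some low noise levels, while mixing won at high ones. Since the user does not know which situation obtains, he proposed looking for a procedure that switches between the two automatically, and reported that his attempts had not succeeded.

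The worst case is now well understood. With $K$ fixed candidates, the optimal excess risk over the best candidate has order $(\log K)/n$ (Tsybakov (2003)). Selection rules cannot improve on the order $\sqrt{(\log K)/n}$ (see Rigollet and Tsybakov (2012)). Exponential weighting attains the optimal rate in expectation (Leung and Barron (2006), Dalalyan and Tsybakov (2008) and, for random design, Høgsgaard, Rebeschini and Wegel (2026a)). The methods of Audibert (2007) and Lecué and Mendelson (2009), and $Q$-aggregation (Dai, Rigollet and Zhang (2012)), attain it in probability.

These bounds do not say that combining is safe when selection works well, for the risk of selection can then be exponentially small. The closest work is Høgsgaard, Rebeschini and Wegel (2026b), who use $Q$-aggregation to reconcile minimax optimality with exponential convergence at each fixed distribution. That is a comparison of rates. We ask for an inequality between the risk functions themselves.

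Such inequalities are known for nested linear models, where Stein shrinkage is available (Sclove, Morris and Radhakrishnan (1972), Chen, Klusowski and Tan (2023)). Peng and Yang (2022) and Cui and Yang (2026) compare the oracle risks of selection and averaging. Complete class theory (e.g., Brown (1971)) indicates that a discontinuous rule can be improved, but not by how much. Moreover, good behavior at special parameter values often conflicts with good worst-case behavior (Hodges and Lehmann (1952)). The strengths of AIC and BIC, for example, cannot be shared (Yang (2005)).

We show that the strengths of selecting and combining can be shared, for fixed candidates and Gaussian errors with known variance. One estimator dominates least squares selection and attains the optimal rate, for every list of candidates, sample size and noise level. We then show that the result is on the boundary of what is possible. No estimator with the optimal rate can improve on selection by a constant factor uniformly over lists of candidates, even at the candidates themselves.

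Section 2 sets up the problem. Section 3 gives the construction and the main theorem, and Section 4 gives the trade-off and two impossibility results. Concluding remarks are in Section 5 and proofs are in Section 6.

## 2. Problem Setup

We observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The design is fixed, $f$ is arbitrary, and the errors are independent $N(0,\sigma^2)$ with $\sigma$ known. Let $\|h\|^2=n^{-1}\sum_i h(x_i)^2$ and $R(f,\hat f)=E\|\hat f-f\|^2$.

The candidates $f_1,\dots,f_K$, $K\ge2$, are fixed functions that are distinct on the design. The selection estimator $\hat f_S$ is the candidate with the smallest residual sum of squares, ties being broken by index. A *combined estimator* has the form $\sum_jW_jf_j$, with data-dependent real weights that sum to one. The *regret* of an estimator is
$$\mathrm{Reg}(\hat f)=\sup_f\Big\{R(f,\hat f)-\min_j\|f-f_j\|^2\Big\}.$$

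In the algorithm and the proofs we use standard units. We identify a function with its vector of values divided by $\sigma$, and project on the affine hull of the candidates. The discarded component of $f$ adds the same amount to the loss of every combined estimator. The model becomes
$$Y=\theta+Z,\qquad Z\sim N(0,I_d),\qquad d<K,$$
with $f_1,\dots,f_K\in\mathbb R^d$. The risk is $\mathcal R(\theta,\delta)=E|\delta(Y)-\theta|^2$, and one unit of it equals $\sigma^2/n$.

For $i\ne j$, put
$$\Delta_{ij}=|f_i-f_j|,\qquad e_{ij}=\frac{f_j-f_i}{\Delta_{ij}},\qquad m_{ij}=\frac{f_i+f_j}2,$$
and let $N(z)=\max_{i\neq j}|\langle z,e_{ij}\rangle|$. The *leader* $\hat\imath$ at $y$ is the index of the candidate nearest to $y$, and $S(y)=f_{\hat\imath}$. The standard normal density and distribution function are $\phi$ and $\Phi$.

## 3. A Combined Estimator that Dominates Selection

### 3.1. Switching between selection and mixing

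Selection has a large regret only when two distant candidates fit almost equally well. Moving from the leader toward such a competitor removes the regret, but it is costly when the leader is correct. How much cost can be tolerated depends on how isolated the leader is.

Let $\tau=10^{-6}$ and $\rho=C_0\sqrt{\log K}$, where $C_0$ is a sufficiently large absolute constant.

**Algorithm 1**

- *Step* 1. Join $i$ and $j$ if $\Delta_{ij}\le1/K$. Call the connected components *clusters*, and fix a representative of each. If the cluster of $i$ has diameter $\mathrm{diam}$ and distance $\mathrm{sep}$ from the remaining candidates, put
$$r_i=\max\{\rho,\ \min(\mathrm{sep},\ \mathrm{diam}^{-1/4})\}.$$
Here $0^{-1/4}=\infty$, and $\mathrm{sep}=\infty$ if there is only one cluster.

- *Step* 2. Two clusters with representatives $p,q$ form a *critical pair* if $2\rho\le\Delta_{pq}\le1.1\min(r_p,r_q)$. For such a pair, write $a=\Delta_{pq}/2$ and $y=m_{pq}+xe_{pq}+y_\perp$, with $y_\perp\perp e_{pq}$. Its *tube* is
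$$T_{pq}=\{y:\ |x|\le\Delta_{pq}/100,\ \ N(y_\perp)\le\Delta_{pq}/50\}.$$
If $y\in T_{pq}$, label the pair so that the leader is in the cluster of $p$, and put
$$g(y)=(1-1/a)\,w(x)\,(f_q-f_p),\qquad w(x)=\frac1{1+e^{a|x|}}.$$

- *Step* 3. At any $y$, with leader $i$, call $j$ a *rival* if
$$\Delta_{ij}\ge2\rho\quad\text{and}\quad|y-f_j|^2-|y-f_i|^2\le\tau\Delta_{ij}^2.$$
Suppose $y$ is in no tube. If there is no rival, put $g(y)=0$. Otherwise let $j$ be the rival farthest from $f_i$. If $\Delta_{ij}\le1.05r_i$ and $N(y-m_{ij})\le\Delta_{ij}/200$, call $y$ *blocked* and put $g(y)=0$. If not, make the *move* $g(y)=\tau(f_j-f_i)$.

- *Step* 4. Put $\delta_1=S+g$.

Lemma 1 below shows that Step 2 is well defined. Apart from the factor $1-1/a$, its weight is the exponential weight of Leung and Barron (2006). The move in Step 3 follows the idea of the star estimator of Audibert (2007) and the midpoint estimator of Kanade, Rebeschini and Vaškevičius (2024).

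### 3.2. The risk bound

The rule $\delta_1$ has the optimal regret, but it may lose slightly to selection. We show that, under every finitely supported prior, the Bayes estimator improves on $\delta_1$ by enough to cover this loss. A minimax argument then gives our main result.

**Theorem 1.** *There is an absolute constant $C$ such that, in the setting of Section 2, for all $n$, $\sigma$ and $f_1,\dots,f_K$, there is a combined estimator $\hat f$ that satisfies, for every $f$, both*
$$R(f,\hat f)<R(f,\hat f_S)\tag{1}$$
*and*
$$R(f,\hat f)\le\min_j\|f-f_j\|^2+\frac{C\sigma^2\log K}{n}.\tag{2}$$

**Remarks.**

1. There is neither a factor nor a remainder in (1). Every upper bound on the risk of least squares selection therefore holds for $\hat f$, including exponentially small ones.
2. The estimator depends only on the data, the candidates and $\sigma$.
3. Theorem 1 is an existence result. Our value of $C$ is very large, and we do not propose the constants of Algorithm 1 for practical use.

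As with ARM, the candidates may be fitted on separate data. Selection is then hold-out validation.

**Corollary 1.** *Let $\hat f_1,\dots,\hat f_K$ be arbitrary estimators with finite risks, computed from an independent copy $Y'$ of the responses. Let $\hat f_S$ be the one with the smallest residual sum of squares on $Y$. Some combination $\hat f$ of them, with weights depending on $(Y,Y')$, satisfies, for every $f$,*
$$R(f,\hat f)\le\min\Big\{R(f,\hat f_S),\ \ \min_jR(f,\hat f_j)+\frac{C\sigma^2\log K}n\Big\}.$$

Two independent copies, each with variance $2\sigma^2$, can be made from one sample by adding and subtracting simulated $N(0,\sigma^2)$ noise.

## 4. Selection Versus Combining: What Cannot Be Shared

In this section $K=2$ and $a=\sqrt n\,\|f_1-f_2\|/(2\sigma)$. Large $a$ means low noise or a large sample. At either candidate, selection has risk $4a^2\Phi(-a)\sigma^2/n$.

### 4.1. The price of beating selection at a correct candidate

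For real $M$, let
$$\Gamma(M)=\sup_{\mu\ge0}\{\mu\Phi(-\mu)-M\phi(\mu)\}.$$
The ratio $\mu\Phi(-\mu)/\phi(\mu)$ is below one and tends to one. Hence $\Gamma$ is strictly decreasing on $(-\infty,1]$ and $\Gamma(1)=0$. Selection has regret $4a\Gamma(0)\sigma^2/n$. For $0\le\alpha\le\pi/2$, put
$$M_\alpha=\frac{1+\alpha\cot\alpha}2,\qquad T_\alpha=\frac12\Big(\cos\alpha+\frac\alpha{\sin\alpha}\Big),$$
with $M_0=T_0=1$.

**Theorem 2.** *Let $K=2$, fix $\alpha\in[0,\pi/2]$, and let $a\to\infty$. Any sequence of estimators with*
$$\limsup\frac{n\,\mathrm{Reg}(\hat f)}{4a\sigma^2}\le\Gamma(M_\alpha)$$
*satisfies*
$$\liminf\ \max_{i=1,2}\frac{R(f_i,\hat f)}{R(f_i,\hat f_S)}\ge T_\alpha.$$
*Both hold with equality for the combined estimator that gives $f_2$ the weight*
$$W_\alpha=\frac{e^u+\cos\alpha}{2\cosh u+2\cos\alpha},$$
*where $u$ is half the log-likelihood ratio of $f_2$ to $f_1$.*

At $\alpha=\pi/2$ the weight is the posterior probability, and $1/T_\alpha=4/\pi$. This is the constant 1.27 that Yang (2003, Proposition 1) found numerically.

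At $\alpha=0$ the weight is proportional to the square root of the likelihood, and $T_\alpha=1$. Thus, for two candidates at a fixed distance, a constant-factor gain at both of them forces a regret of order at least $n^{-1/2}$. In particular, the right side of (1) cannot be multiplied by a constant below one, whatever the value of $C$ in (2).

### 4.2. Convex weights and bounds in probability

**Proposition 1.** *Let $K=2$. A combined estimator with non-negative weights whose risk is at most that of $\hat f_S$ for every $f$ equals $\hat f_S$ almost surely.*

**Proposition 2.** *Let $K=2$ and $a\to\infty$. Suppose that, for a fixed $B>2$, all $f$ and all $t>0$,*
$$P\Big\{\|\hat f-f\|^2>\min_j\|f-f_j\|^2+\frac{B\sigma^2(1+t)}n\Big\}\le e^{-t}.$$
*Then, for $i=1,2$,*
$$R(f_i,\hat f)\ge\frac{\sigma^2}n\exp\Big\{-\Big(1-\frac2B\Big)^2\frac{a^2}2-o(a^2)\Big\}.$$

The corresponding exponent for selection is $a^2/2$. So any method that is optimal in probability, such as $Q$-aggregation, loses to selection at a correct candidate by a factor exponential in $a^2$.

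## 5. Concluding Remarks

For fixed candidates and Gaussian errors with known variance, one need not decide in advance between selecting and combining, as far as squared error risk is concerned. At low noise and a correct candidate, however, the optimal rate can leave room for no more than a first-order tie with selection. A rule that never loses must in general also use negative weights. These two facts may explain why a satisfactory switching rule is hard to find by experiment.

We have not treated unknown variance, loss under a random design, or AIC and BIC applied to models fitted on the same data. A simple explicit estimator that satisfies (1) and (2) with a moderate constant would also be valuable.

## 6. Proofs

### 6.1. Preliminaries

Fix $\theta$ and a candidate $f_k$ nearest to it. Write
$$d_0=|\theta-f_k|,\qquad\gamma_j=|\theta-f_j|^2-d_0^2\ge0,\qquad r=r_k,\qquad\kappa=\frac1{4r},\qquad N=N(Z).$$
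We measure the instability of selection by
$$I=E\min(|S-f_k|^2,1).$$
We repeatedly use the identity
$$\gamma_j-\gamma_i=|Y-f_j|^2-|Y-f_i|^2+2\langle Z,f_j-f_i\rangle.\tag{3}$$

The letters $c$ and $C$ denote positive absolute constants. They do not depend on $C_0$, except in the final regret bound. The notation $o(r^2)$ means a quantity whose ratio to $r^2$ tends to zero as $C_0\to\infty$, uniformly in everything else. Since $r\ge\rho$, we have $K^Cr^Ce^{Cr}=e^{o(r^2)}$. All claims are for $C_0$ large enough.

A union bound gives $P(N>t)\le K^2e^{-t^2/2}$, and the same holds for any orthogonal projection of $Z$. Hence $EN^2\le C\log K$ and $P(N>\tau\rho/100)\le0.01$. Also,
$$E[|Z|^2;\,|Z|^2>4Kr^2]\le e^{-r^2}.\tag{4}$$

Clusters have diameter below one and are more than $1/K$ apart. If $r_i>\rho$, the cluster of $i$ has $\mathrm{sep}\ge r_i$ and $\mathrm{diam}\le r_i^{-4}$. This applies to both clusters of a critical pair, so their diameters are at most $s:=a^{-4}$.

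**Lemma 1.** (a) *If $N(y-m_{ij})\le\Delta_{ij}/20$ and $\min(\Delta_{il},\Delta_{jl})\ge0.9\Delta_{ij}$, then*
$$|y-f_l|^2-|y-f_i|^2\ge\Delta_{il}^2/4.\tag{5}$$

(b) *Let $p,q$ represent a critical pair, and suppose $N(y-m_{pq})\le\Delta_{pq}/25$, as is true on $T_{pq}$. Then* (5) *holds for all $i$ in the two clusters and all $l$ outside them. The leader and all rivals lie in these clusters, and $y$ lies in no other tube. Replacing $f_i$ by its representative changes $|y-f_i|^2$ by at most $2\Delta_{pq}s$.*

(c) *If $i$ and $j$ lie in different clusters of this pair and $N(y-m_{ij})\le\Delta_{ij}/200$, then $y\in T_{pq}$.*

**Proof.** The left side of (5) equals
$$\tfrac12(\Delta_{il}^2+\Delta_{jl}^2-\Delta_{ij}^2)-2\langle y-m_{ij},f_l-f_i\rangle\ \ge\ (0.38-0.12)\Delta_{il}^2.$$
This proves (a).

In (b), outside candidates are at least $\Delta_{pq}/1.1$ from both clusters, so (a) applies. Thus these are the two clusters nearest to $y$, which excludes every other tube. For $i$ in the cluster of $p$,
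$$|\langle f_p-f_i,\,2y-f_i-f_p\rangle|\le s\{2N(y-m_{pq})+\Delta_{pq}+s\}\le2\Delta_{pq}s.$$

For (c), note that $|x|\le N(y-m_{pq})$ and $N(y_\perp)\le2N(y-m_{pq})$. ∎

**Lemma 2.** (a) *For $i\ne k$, $P(|S-f_i|\ge\Delta_{ki}/\rho)\ge0.14$.*

(b) *For $l\ne k$ and $t_l=\gamma_l/(2\Delta_{kl})$,*
$$I\ge\frac{\min(\Delta_{kl},1)^2\,\phi(t_l+2)}{2(t_l+2+\rho)^2}.$$

(c) *Let $\mathcal D=\{\Delta_{k\hat\imath}\ge r,\ |Y-f_k|^2-|Y-S|^2>\tau\Delta_{k\hat\imath}^2\}$. Then $E[|Z|^2;\mathcal D]\le e^{-\tau^2r^2/9}I$.*

**Proof.** (a) By (3), $\langle Z,S-f_k\rangle\ge0$. If $\langle Z,e_{ki}\rangle\le-1$ and $N\le\rho$, then
$$\rho|S-f_i|\ge\langle Z,S-f_i\rangle\ge\Delta_{ki}.$$
This event has probability at least $\Phi(-1)-0.01$.

(b) Let $Z_\perp$ be the part of $Z$ orthogonal to $e_{kl}$. With probability at least $\phi(t_l+2)/2$, we have $\langle Z,e_{kl}\rangle\in[t_l+1,t_l+2]$ and $N(Z_\perp)\le\rho$. Then $N\le t_l+2+\rho$ and, by (3),
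$$2N|S-f_k|\ge|Y-f_k|^2-|Y-S|^2\ge|Y-f_k|^2-|Y-f_l|^2\ge2\Delta_{kl}.$$

(c) On $\mathcal D\cap\{\hat\imath=l\}$, (3) gives $\langle Z,e_{kl}\rangle>z:=t_l+\tau r/2$. This event contributes at most $(K+z)\phi(z)$, and
$$\phi(z)\le\phi(t_l+2)\exp\{-t_l-(\tau r/2-2)^2/2\}.$$
Compare with (b) and sum over $l$. ∎

### 6.2. No Bayes estimator is close to unstable selection

**Lemma 3.** *Let $b(y)$ be the posterior mean under any finitely supported prior. If $I\ge e^{-r^2}$, then $E_\theta|b-S|^2\ge e^{-o(r^2)}I$.*

**Proof.** We begin in one dimension. Let $p$ be nondecreasing on $[-1,1]$, with at most $K$ values and a jump $J$ at zero. Let $\beta=\psi'$, where $\psi$ is the log-Laplace transform of a finitely supported positive measure. We claim that
$$\int_{-1}^1(\beta-p)^2\ge c\min(J,1)^2/K^4.\tag{6}$$

Each half of $[-1,1]$ contains an open interval of length $1/K$ on which $p$ is constant. Let $x_\pm$ be their midpoints, and let $M=p(x_+)-p(x_-)\ge J$. If $\beta(x_-)<p(x_-)-M$ or $\beta(x_+)>p(x_+)+M$, the integral is at least $M^2/(2K)$, because $\beta$ is nondecreasing.

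Otherwise $\beta$ varies by at most $3M$ on $[x_-,x_+]$. Put $h=1/(4K+3M)$, and take $x$ at least $1/(4K)$ inside this interval. The measure tilted by $x$ has mean $\beta(x)$ and variance $\beta'(x)$. Its centered moment generating function at $\pm h$ is at most $e^{3Mh}\le1+6Mh$. Since $\cosh z\ge1+z^2/2$, we get $\beta'(x)\le12M/h$.

Now $p$ has a jump of at least $M/K$ at a point $x_0$ that is at least $1/(2K)$ inside the interval. For $0<v\le h/(48K)$, we have $\beta(x_0+v)-\beta(x_0-v)\le M/(2K)$. So the values of $(\beta-p)^2$ at $x_0\pm v$ sum to at least $M^2/(8K^2)$. Integrating over $v$ proves (6).

Next choose $i\ne k$ such that $q=P(\hat\imath=i)$ satisfies $q\min(\Delta_{ki},1)^2\ge I/K$. Some open subinterval of $(0,\Delta_{ki}/\rho)$ of length $\Delta_{ki}/(K\rho)$ contains none of the distances $\Delta_{il}$. It splits the candidates into two groups that are at least that far apart. The leader is in the inner group with probability at least $q$. By Lemma 2(a), it is in the outer group with probability at least 0.14.

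The Gaussian isoperimetric inequality (Borell (1975)) says that a finite union of polyhedra with probability $P$ has Gaussian surface measure at least
$$\phi(\Phi^{-1}(P))\ge\sqrt{2/\pi}\,\min(P,1-P).$$
Hence there are $l,l'$ in different groups whose Voronoi cells share a facet of Gaussian surface measure $A\ge q/(10K^2)$. If the hyperplane of this facet is at distance $t$ from $\theta$, then $\phi(t)\ge A$, so $t\le2r$.

Consider a line in direction $e_{ll'}$ through the relative interior of the facet, with origin at the crossing. Along it, $\langle S,e_{ll'}\rangle$ and $\langle b,e_{ll'}\rangle$ have the forms of $p$ and $\beta$, with $J=\Delta_{ll'}$. Within distance one of the crossing, the Gaussian density falls by a factor of at most $e^{t+1}$. Integrating (6) over the facet gives
$$E_\theta|b-S|^2\ge cAe^{-t-1}K^{-4}\min\{\Delta_{ki}/(K\rho),1\}^2\ge e^{-o(r^2)}I.\qquad∎$$

### 6.3. The effect of Algorithm 1

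Let
$$U=|\delta_1-\theta|^2-|S-\theta|^2+2\kappa|g|^2.$$
For a move from $i$ toward $j$, (3) and the definition of a rival give
$$U\le\tau\Delta_{ij}\{2\langle Z,e_{ij}\rangle-(1-3\tau)\Delta_{ij}\}.\tag{7}$$
In a tube, with the leader in the cluster of $p$, we have $|g|\le2aw(x)\le a$ and
$$\langle S-\theta,e_{pq}\rangle\le-a+1+a/50+N.$$
Therefore
$$U\le2aw(x)(2N-a/2)_+.\tag{8}$$
In all cases, $U\le2N^2$.

**Lemma 4.** *Let $k$ belong to a cluster of a critical pair with tube $T$, and put $\mu=\langle\theta-m_{pq},e_{pq}\rangle$.*

(a) *If $|\mu|\le a+a^{-2}$, then $E[U;Y\in T]\le0$.*

(b) *If $|\mu|\ge a$, then $E[U;Y\in T]\le e^{-r^2/8+o(r^2)}$.*

(c) *If $N(\theta-m_{pq})\le\Delta_{pq}/25$, then $E[\gamma_{\hat\imath}+U;Y\in T]\le C$.*

**Proof.** Here $r/2\le a\le0.55r$, and $x\sim N(\mu,1)$ is independent of $Y_\perp$. Put $G=-2a\,\mathrm{sgn}(x)w(x)$, so that $a\,\mathrm{sgn}(x)+G=a\tanh(ax/2)$.

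Stein's identity, applied as in Leung and Barron (2006), gives
$$E\{a\tanh(ax/2)-\mu\}^2=E\{x^2-2ax\tanh(ax/2)+a^2\}-1,$$
$$E\{a\,\mathrm{sgn}(x)-\mu\}^2=E\{x^2-2a|x|+a^2\}-1+4a\phi(\mu).$$
The difference of these risks is $4a\phi(\mu)\{H(\mu)-1\}$, where
$$H(\mu)=\frac{E|x|w(x)}{\phi(\mu)}=\int_0^\infty x\,\frac{2\cosh\mu x}{1+e^{ax}}\,e^{-x^2/2}dx\le\int_0^\infty xe^{(|\mu|-a)_+x-x^2/2}dx.\tag{9}$$

Let $\lambda=1-1/a$. If both clusters were single points, $U$ would equal on $T$
$$U^\circ=\lambda\{G^2+2G(a\,\mathrm{sgn}(x)-\mu)\}-\lambda\{1-(1+2\kappa)\lambda\}G^2.$$
We have $1-(1+2\kappa)\lambda\ge0.7/a$. Integration over $|x|\le1/a$ shows that $EG^2\ge ca\phi(\mu)$.

Suppose $|\mu|\le a+1$, and condition on a value of $Y_\perp$ allowed in $T$. By Lemma 1(b), the sign of $x$ determines the cluster of the leader unless $|x|\le2s$. So, on $T$,
$$|U-U^\circ|\le4as\,w(x)+Ca^21\{|x|\le2s\}.$$
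The right side has mean at most $Ca^{-2}\phi(\mu)$. Since $|U^\circ|\le Ca^2w(x)$, the region $|x|>a/50$ contributes at most
$$Ca^2\phi(\mu)\int_{a/50}^\infty e^{x-x^2/2}dx$$
to $E|U^\circ|$. For large $a$, both errors are small multiples of $\phi(\mu)$. Thus
$$E[U1_T\mid Y_\perp]\le4a\lambda\phi(\mu)\{H(\mu)-1\}-c\phi(\mu).\tag{10}$$

Under (a), (9) gives $H(\mu)-1\le Ca^{-2}$, so the right side of (10) is negative.

Under (c), Lemma 1(b) applies at $\theta$ as well, and
$$E[\gamma_{\hat\imath}1_T\mid Y_\perp]\le4a|\mu|\{\Phi(-|\mu|)+P(|x|\le2s)\}+8as\le4a\phi(\mu)+1.$$
Add (10), and use $4a\phi(\mu)H(\mu)=4aE|x|w(x)\le2$.

For (b), use (8) and $w(x)\le e^{-ax\,\mathrm{sgn}\mu}$. Exponential tilting gives
$$E[U;Y\in T]\le4aE[w(x)N]\le4ae^{-a^2/2}(a+EN).\qquad∎$$

**Lemma 5.** $E(\gamma_{\hat\imath}+U)\le C\log K$.

**Proof.** Let $D$ be the largest $\Delta_{kj}$ among the indices $j$, including $k$, with $\gamma_j\le\tau\Delta_{kj}^2/8$. Let $j^*$ attain it. By (3),
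$$\gamma_{\hat\imath}\le2N\Delta_{k\hat\imath},\qquad\text{and so}\qquad\Delta_{k\hat\imath}\le\max(D,16N/\tau).$$
Together with $U\le2N^2$, this proves the lemma when $D\le5\rho$.

Assume $D>5\rho$, and let $\Omega=\{y:N(y-\theta)\le\tau D/100\}$. Outside $\Omega$ we have $\gamma_{\hat\imath}+U\le CN^2$, which contributes at most $C\log K$.

On $\Omega$ we have $\Delta_{k\hat\imath}\le D$ and $\gamma_{\hat\imath}\le\tau D^2/50$. For $l\in\{k,j^*\}$, (3) gives $|Y-f_l|^2-|Y-S|^2\le\tau D^2/4$. One of these two candidates is at least $D/2$ from the leader, so it is a rival. By (7),
$$\gamma_{\hat\imath}+U\le-\tau D^2/5\quad\text{whenever a move is made in }\Omega.\tag{11}$$

*Case 1: $\Omega$ meets a tube $T=T_{pq}$.* At a common point, all rivals lie in the two clusters, so $D/2\le\Delta_{pq}+2$. Hence Lemma 1(b) applies throughout $\Omega$, and in particular at $\theta$. Thus $k$ is in one of the two clusters, and Lemma 4(c) bounds the contribution of $T$. By Lemma 1(b) and (c), a point of $\Omega\setminus T$ is neither in another tube nor blocked. So (11) applies there.

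*Case 2: $\Omega$ meets no tube.* At every point of $\Omega$ that is not blocked, a move is made. At a blocked point whose leader is in the cluster of $k$, we have $\gamma_{\hat\imath}+U\le2N$. So we may assume that some $y\in\Omega$ is blocked, with leader $i$ outside that cluster and farthest rival $j$. Then $r_i\ge D/2.1>2.3\rho$.

Suppose that $y'\in\Omega$ is also blocked, with leader $i'$ outside the cluster of $i$. Then $r_{i'}\ge D/2.1$ and $\Delta_{ii'}\ge\max(r_i,r_{i'})$. Since $N(y-y')\le\tau D/50$, the index $i'$ is a rival at $y$, and $i$ is a rival at $y'$. Hence $\Delta_{ii'}\le1.05\min(r_i,r_{i'})$, and the two clusters form a critical pair.

If $j$ is in the cluster of $i'$, Lemma 1(c) puts $y$ in a tube, which is a contradiction. If it is not, then
$$\Delta_{ji'}\ge r_{i'}\ge\Delta_{ij}/1.05^2,\qquad\Delta_{ii'}\ge r_i\ge\Delta_{ij}/1.05.$$
Lemma 1(a) then shows that $i'$ is not a rival at $y$, again a contradiction.

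So a move is made whenever $Y\in\Omega$ and the leader is outside the cluster of $i$. Since $\Delta_{ki}\ge r_i>\rho$, Lemma 2(a) shows that this has probability at least 0.13. By (11), the contribution of $\Omega$ is at most $\tau D^2(1/50-0.13/5)<0$. ∎

### 6.4. Comparison with selection

We next consider a very small step toward the data. Put $\eta_i=e^{-r_i^2/10}$ and $\eta=\eta_k$, and let
$$\delta_2=\delta_1+\eta_{\hat\imath}(Y-\delta_1),\qquad V=\tfrac12\{|\delta_2-\theta|^2-|\delta_1-\theta|^2\}.$$
With $v=\delta_1-\theta$, expansion gives
$$V\le\eta_{\hat\imath}\{-\tfrac34|v|^2+\langle Z,v\rangle+\eta_{\hat\imath}|Z|^2\}\le\eta_{\hat\imath}|Z|^2.\tag{12}$$
Call $\theta$ *exceptional* if $d_0\le r^{-3}$ and $I<e^{-r^2/10}$.

**Lemma 6.** *We have*
$$E(U+V)-\kappa E|g|^2\le-\frac\eta8\min(d_0^2,1)+e^{-\tau^2r^2/10}I+\epsilon,$$
*with $\epsilon=e^{-r^2/9}$. If $\theta$ is exceptional, one can take $\epsilon=e^{-(1/8+\tau)r^2}$, and moreover $I\ge e^{-r^2/8-o(r^2)}$.*

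**Proof.** Let $\mathcal A$ be the event that the leader is in the cluster of $k$, so that $P(\mathcal A^c)\le K^2I$. Put
$$Q=E[|\delta_1-f_k|^2;\mathcal A]\le2I+2E|g|^2.$$

Suppose first that $P(\mathcal A)\ge1/2$. In (12), use $|v|^2\ge d_0^2/2-|\delta_1-f_k|^2$, the identity $EZ=0$ and the Cauchy-Schwarz inequality. This gives
$$E[V;\mathcal A]\le\eta\Big\{-\tfrac3{16}d_0^2+Q+d_0\sqrt{P(\mathcal A^c)}+\sqrt{KQ}+\eta K\Big\}.$$
Now $d_0\sqrt{P(\mathcal A^c)}\le d_0^2/16+4K^2I$ and $\eta\sqrt{KQ}\le e^{-r^2/20}Q+Ke^{-3r^2/20}$. Hence
$$E[V;\mathcal A]\le-\frac\eta8\min(d_0^2,1)+\kappa E|g|^2+e^{-r^2/50}I+e^{-r^2/7}.\tag{13}$$
If $P(\mathcal A)<1/2$, then $I\ge1/(2K^2)$, and (13) follows from $E[V;\mathcal A]\le\eta K$.

By (12) and (4),
$$E[V;\ \mathcal A^c,\ r_{\hat\imath}\ge r/2]\le e^{-r^2/50}I+e^{-r^2}.\tag{14}$$

It remains to bound the mean of $U'=U+V1\{r_{\hat\imath}<r/2\}$. Note that $U'\le3|Z|^2$.

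On tubes that involve the cluster of $k$, we have $U'=U$. By Lemma 4(a) and (b), they contribute at most $e^{-r^2/8+o(r^2)}$ in total.

On any other tube, $\Delta_{k\hat\imath}\ge r$. Indeed, $\mathrm{sep}\ge r$ for the cluster of $k$ if $r>\rho$, and $\Delta_{k\hat\imath}\ge r_{\hat\imath}>\rho$ in any case. By Lemma 1(b), such a tube is contained in $\mathcal D$. By Lemma 2(c), any part of $\mathcal D$ contributes at most $3e^{-\tau^2r^2/9}I$.

Now let $Y$ lie outside $\mathcal D$ and all tubes. Any move, from $i$ toward $j$, then has $\Delta_{ij}\ge r$. This is clear if $r\le2\rho$ or if $i$ is in the cluster of $k$. In the remaining case $\Delta_{ki}\ge r$, and $k$ is a rival.

The remaining case includes $r_{\hat\imath}<r/2$, and then $Y$ cannot be blocked. So $U'=0$ unless a move is made.

If $|Z|^2\le4Kr^2$, then $V\le\tau^2r^2$ by (12). By (7), $U'$ can then be positive only if
$$\langle Z,e_{ij}\rangle\ge(1-4\tau)\Delta_{ij}/2.\tag{15}$$
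Call such a move *harmful*. By (4), the region under consideration contributes at most
$$12Kr^2P(\text{harmful move})+3e^{-r^2}.$$
The probability is at most $K^2e^{-(1/8-\tau)r^2}$. Adding the bounds proves the first assertion.

Now let $\theta$ be exceptional. Since $t_l\le\Delta_{kl}/2+d_0$, Lemma 2(b) excludes every $l$ with
$$\min(1/K,\ r^{-4}/2)\le\Delta_{kl}\le0.85r.$$
So the cluster of $k$ has diameter below $r^{-4}$, and all other candidates are more than $0.85r$ from $f_k$. The definition of $r$ now forces $\mathrm{sep}\le r$. Lemma 2(b) then gives $I\ge e^{-r^2/8-o(r^2)}$.

Lemma 4(a) applies to every tube that involves the cluster of $k$, so these tubes contribute nothing positive. It only remains to improve the bound on the probability of a harmful move from $i$ toward $j$.

First let $i$ be in the cluster of $k$. Since $Y$ is not blocked, there are two possibilities.

- If $\Delta_{ij}>1.05r$, then (15) has probability at most $e^{-0.13r^2}$.
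- Otherwise $N(Y-m_{ij})>\Delta_{ij}/200$. We have $|\langle Y-m_{ij},e_{ij}\rangle|\le\tau\Delta_{ij}/2$ and $|\theta-f_i|\le1$. So the part $Z_\perp$ of $Z$ orthogonal to $e_{ij}$ satisfies $N(Z_\perp)\ge\Delta_{ij}/250$. This event is independent of (15), and $1/(2\cdot250^2)=8\tau$. The joint probability is at most $K^2e^{-(1/8+7\tau)r^2}$.

Next let $i$ be outside that cluster. Then $\gamma_i\ge0.72r^2$, and (3) and (15) give
$$\gamma_j\ge\gamma_i+(1-4\tau)\Delta_{ij}^2\ge1.7r^2.$$
Since $j$ is a rival, (3) also gives
$$2\langle Z,f_j-f_k\rangle\ge\gamma_j-\tau\Delta_{ij}^2\ge(1-2\tau)\gamma_j.$$
As $\Delta_{kj}\le\sqrt{\gamma_j}+2d_0$, it follows that $\langle Z,e_{kj}\rangle\ge0.6r$. This has probability at most $e^{-0.18r^2}$.

Summing over $i$ and $j$ completes the proof. ∎

### 6.5. Proofs of the results in Section 3

**Proof of Theorem 1.** Let $\pi$ be a finitely supported prior, with posterior mean $b$. Its Bayes risk equals
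$$\int\{\mathcal R(\theta,\delta_1)-E_\theta|b-\delta_1|^2\}\,d\pi,$$
and it is at most $\int\mathcal R(\theta,\delta_2)\,d\pi$. Average these two statements, and use
$$\tfrac12|b-\delta_1|^2\ge\tfrac\kappa2|b-S|^2-\kappa|g|^2.$$
The Bayes risk is then at most $\int\Lambda\,d\pi$, where
$$\Lambda(\theta)=\mathcal R(\theta,S)+E_\theta(U+V)-\kappa E_\theta|g|^2-\frac\kappa2E_\theta|b-S|^2.$$

Since $\mathcal R(\theta,S)=d_0^2+E\gamma_{\hat\imath}$ and $EV\le1$, Lemma 5 gives $\Lambda(\theta)\le d_0^2+C\log K$.

We claim that also $\Lambda(\theta)\le\mathcal R(\theta,S)-e^{-r^2}$. If $I\ge e^{-r^2}$, Lemma 3 shows that $(\kappa/2)E_\theta|b-S|^2\ge e^{-o(r^2)}I$. Half of this quantity covers the term $e^{-\tau^2r^2/10}I$ in Lemma 6. If $I<e^{-r^2}$, that term is below $e^{-r^2}$. In either case it remains to cover $\epsilon+2e^{-r^2}$.

- If $I\ge e^{-r^2/10}$, the other half suffices.
- If $\theta$ is exceptional, the other half suffices by the second assertion of Lemma 6.
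- Otherwise $d_0>r^{-3}$, and the term $\eta\min(d_0^2,1)/8\ge e^{-r^2/10-o(r^2)}$ suffices.

This proves the claim. Put
$$L(\theta)=\min\Big\{\mathcal R(\theta,S)-e^{-\max_ir_i^2},\ \ \min_j|\theta-f_j|^2+C\log K\Big\}.$$
We have shown that every finitely supported prior has Bayes risk at most $\int L\,d\pi$.

On a finite set of parameters, the vectors that lie above some risk vector form a convex set. By the separating hyperplane theorem, for each $t>0$ some estimator has risk at most $L+t$ on that finite set.

Regard estimators as elements of the Hilbert space $L_2(N(0,I_d);\mathbb R^d)$. The sets
$$\{\delta:\ \mathcal R(\theta,\delta)\le L(\theta)+t\},\qquad\theta\in\mathbb R^d,\ t>0,$$
are convex, and they are closed by Fatou's lemma. Hence they are weakly closed. Those with $\theta=0$ are bounded, and so weakly compact. The family has the finite intersection property, so some $\delta$ lies in all of the sets. It takes values in the affine hull of the candidates and satisfies (1) and (2). ∎

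**Proof of Corollary 1.** Consider the estimators with values in the affine hull of the fitted candidates. They form a closed convex class. Under a finitely supported prior, the Bayes rule in this class is the projection of the posterior mean on that hull.

Given $Y'$, the candidates are fixed and the posterior is finitely supported. Theorem 1, applied to the distinct candidates, bounds the conditional Bayes risk by the posterior mean of the smaller of the right sides of (1) and (2). This is trivial if all candidates coincide. Integrating over $Y'$ bounds the Bayes risk by the prior mean of the asserted bound. The separation and compactness argument above now applies to $(Y,Y')$. ∎

### 6.6. Proofs of the results in Section 4

In standard units the candidates are $\pm a$, and we observe $x\sim N(\mu,1)$. The lower bounds use only regression functions on the line through the candidates. For risk bounds, projection and Rao-Blackwellization therefore reduce any estimator to a real function $\delta(x)$.

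**Proof of Theorem 2.** Write $\delta=a(2W-1)$, $u=ax$ and $d\omega=e^{-u^2/(2a^2)}du$. Put
$$T=\frac12\int\{(1-W)^2e^u+W^2e^{-u}\}\,d\omega,\qquad M=\int W(1-W)\,d\omega.$$
The average of the risks at $\pm a$ is $4a\phi(a)T$, while selection has risk $4a^2\Phi(-a)\sim4a\phi(a)$. We may pass to a subsequence on which $T$ is bounded. Then $v=W-1\{u>0\}$ satisfies
$$\int v^2e^{|u|}d\omega\le2T,\qquad|W(1-W)|\le|v|+v^2.$$

At $\mu\ge0$, the excess risk over the better candidate, divided by $4a$, is
$$\mu E(1-W)-aE\{W(1-W)\}=\mu\Phi(-\mu)-\phi(\mu)\int\Big\{\frac{\mu v}a+W(1-W)\Big\}e^{\mu u/a}d\omega.$$
By the Cauchy-Schwarz inequality, this equals
$$\mu\Phi(-\mu)-M\phi(\mu)+O(1/a),\tag{16}$$
uniformly for bounded $\mu$. Since $\Gamma$ is strictly decreasing on $(-\infty,1]$, the hypothesis gives $\liminf M\ge M_\alpha$.

Completing the square shows that, for every real $W$,
$$(1-W)^2e^u+W^2e^{-u}-2W(1-W)\cos\alpha\ \ge\ \frac{\sin^2\alpha}{2\cosh u+2\cos\alpha},$$
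with equality at $W_\alpha$. Also,
$$\int\frac{du}{\cosh u+\cos\alpha}=\frac{2\alpha}{\sin\alpha}.\tag{17}$$
Hence
$$\liminf T\ge M_\alpha\cos\alpha+\tfrac12\alpha\sin\alpha=T_\alpha.$$

For $W=W_\alpha$, (17) and its derivative in $\alpha$ give $\int W(1-W)\,du=M_\alpha$. So $M\to M_\alpha$ and $T\to T_\alpha$. The two risks are equal by symmetry.

For the regret, (16) handles bounded $\mu$. Since $0\le W_\alpha\le1$, and $1-W_\alpha\le2e^{-u}$ for $u>0$, the normalized excess risk is at most $\mu\{\Phi(-\mu/2)+2e^{-a\mu/2}\}$. This is uniformly small for large $\mu$. Hence the normalized regret tends to $\Gamma(M_\alpha)$. ∎

**Proof of Proposition 1.** Here $\delta$ takes values in $[-a,a]$. Put $h=\delta-a\,\mathrm{sgn}(x)$. For $\mu>a$, the risk of $\delta$ minus that of selection is at least
$$2(\mu-a)E[|h|;x>0]-4a(\mu+a)\Phi(-\mu).$$
Divide by $\phi(\mu)$ and let $\mu\to\infty$. The second term stays bounded. The first tends to infinity unless $h=0$ almost everywhere on $x>0$. The case $x<0$ is symmetric. Since $\pm a$ are extreme points, the estimator before Rao-Blackwellization also equals $\hat f_S$ almost surely. ∎

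**Proof of Proposition 2.** Fix a small $\epsilon>0$, and let $A$ be the event that the estimate is within $\epsilon a$ of the candidate $a$. At $\mu=-2a/B$, the excess loss on $A$ is at least $4(2/B-\epsilon)a^2$. The hypothesis gives
$$P_\mu(A)\le\exp\{1-4(2/B-\epsilon)a^2/B\}.$$
By the Neyman-Pearson lemma,
$$P_a(A^c)\ge\Phi\{-\Phi^{-1}(P_\mu(A))-(1+2/B)a\}.$$
The risk at $a$ is at least $\epsilon^2a^2P_a(A^c)$. Let $a\to\infty$ and then $\epsilon\to0$. The other candidate is treated symmetrically. ∎
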